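# Counting the stationary points of smoothed mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Facchinei, Jiang and Qi replaces a mathematical program with strongly monotone equilibrium constraints (MPEC) by smooth problems depending on a parameter $\mu$. We ask how many stationary points these problems have. The number can be exponential in the size of the lower level, even for one upper-level variable and well-conditioned affine data. We perturb the lower level by exponential variables of mean $\sigma$ and the objective by a Gaussian linear term. We then count the stationary points at which the derivatives of the data and the linear independence of the constraints are controlled by a given constant. For complementarity constraints and data with bounded first and second derivatives, these are all the stationary points. If the upper-level set is compact and convex in $\mathbb R^n$, their expected number is $O\big((1+1/(\sigma+|\mu|))^n\big)$, independently of the numbers of lower-level variables and constraints. This includes the C-stationary points of the MPEC itself ($\mu=0$), although its number of smooth pieces admits no such bound. No smaller exponent works for all values of the controlling constant. When the upper-level variables carry a quadratic cost, we also obtain a bound in which a Frobenius norm takes the place of $n$.

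**Key words.** equilibrium constraints – strong monotonicity – smoothing method – C-stationarity – random perturbations – area formula

## 1. Introduction

In a mathematical program with equilibrium constraints (MPEC) one chooses $x\in\mathbb R^n$ to minimize $f(x,y)$, where $y\in\mathbb R^m$ solves a variational inequality that depends on $x$ and has $l$ constraints. For strongly monotone variational inequalities, Facchinei, Jiang and Qi [7] replaced the complementarity conditions $z_i\lambda_i=0$ by $z_i\lambda_i=\mu^2$, obtaining smooth problems $(\mathrm P_\mu)$. Their Algorithm G solves these problems globally and accumulates at global solutions of the MPEC. Their Algorithm S, the practical one, accepts any stationary point of $(\mathrm P_\mu)$ and accumulates at C-stationary points.

How many points does Algorithm S have to choose from? There are $2^l$ possible active sets, so one may expect very many. Yet in the experiments of [7], with up to fifty lower-level variables, a change of starting point changed the answer on only one problem.

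Later work has studied the type of the limit points [8] and the speed of convergence [3,14]. What is known about the number of stationary points appears to be mainly qualitative. For generic data they are nondegenerate, and hence isolated [10,16], and certain structured problems have finitely many directional stationary values [5]. Quantitative results in the spirit of smoothed analysis [17] exist for the number of *pieces* of related maps. The lasso path can have exponentially many segments [13], but has polynomially many after a random perturbation [12]. A random ReLU network with $n$ inputs and $l$ neurons has, under suitable assumptions, $O(l^n)$ activation regions per unit volume on average [9]. These bounds grow with the size of the system, and a count of pieces must do so (Example 1).

In this paper we show that a count of stationary points need not. We perturb the lower level at a scale $\sigma$ and the objective at a scale $\tau$. We call a point $\kappa$-regular if the first two derivatives of the data, and the reciprocals of the moduli of monotonicity and linear independence, are at most $\kappa$ there. If $x$ ranges over a closed convex subset of a ball of radius $R$, we prove that the expected number of $\kappa$-regular stationary points of $(\mathrm P_\mu)$ is at most
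$$
\left[\,2+C(\kappa)\,\frac{1+R}{\tau}\Big(1+\frac1{\sigma+|\mu|}\Big)\right]^n ,
$$
where $C$ is a fixed polynomial. The data may be nonlinear, and neither $m$ nor $l$ appears.

A bound of order $|\mu|^{-n}$ is to be expected, since the smoothed problem has curvature $O(1/|\mu|)$. The point is that the bound stays finite at $\mu=0$: the perturbation leaves the problem nonsmooth, but limits the count as a smoothing with parameter $\sigma$ would. For objectives with a quadratic cost on $x$ we also remove the explicit dependence on $n$. For complementarity constraints, this gives conditions under which the stationary point is unique with high probability.

Our starting point is the Kac–Rice method [2], which has recently been applied to nonsmooth empirical risks [20]. It bounds the count by a sum over the possible sets $K$ of degenerate constraints. The difficulty is that each term lives on a different exceptional set. We relax the constraints in $K$ *without moving the equilibrium*. This carries all the terms to one probability measure, where they add up to a single $n\times n$ determinant. The use of one-sided shifts of exponential variables is borrowed from online learning [11], where a related hazard-rate argument bounds the Hessian of an expected maximum [1].

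Section 2 states the model. Section 3 develops the relaxation argument and Section 4 the counting inequality. The main theorems are in Section 5, and lower bounds are in Section 6.

## 2. Problem formulation and preliminaries

Vectors carry the Euclidean norm, and first and second derivatives carry the induced norms of linear and bilinear maps. Jacobians are denoted by $D$. Let $C(x)=\{y\in\mathbb R^m: g_i(x,y)\ge0,\ i=1,\dots,l\}$. The MPEC is
$$
\min f(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in C(x),\quad (y'-y)^TF(x,y)\ge0\ \ \text{for all }y'\in C(x). \tag{1}
$$
The following assumptions hold throughout.

**A1** $X\subseteq\mathbb R^n$ is nonempty, closed and convex.

**A2** $f$ and $F$ are of class $C^2$, $g$ is of class $C^3$, and each $g_i$ is concave in $y$.

**A3** For some $\alpha>0$, $d^TD_yF(x,y)d\ge\alpha\|d\|^2$ for all $x,y,d$.

Compared with [7], we ask for one more derivative, a convex $X$ and monotonicity on the whole space. We do not ask that $C(x)$ be bounded. Put
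$$
L(x,y,p)=F(x,y)-D_yg(x,y)^Tp,\qquad Q=D_yL,\qquad G=D_yg .
$$
For $p\ge0$, concavity gives $d^TQd\ge\alpha\|d\|^2$. Hence $L(x,y,p)=0$ has a unique solution $y=Y(x,p)$. By the implicit function theorem, $Y$ is locally the restriction of a $C^2$ map.

Fix $\sigma,\tau>0$. Let $c\in\mathbb R^n$ and $r,q\in\mathbb R^l$ have mutually independent entries. The $c_j$ are centered Gaussian with variance $\tau^2$, and the $r_i,q_i$ are exponential with mean $\sigma$. We write $\gamma$ for the density of $c$, and $\omega$ for the common density of $r$ and $q$. The perturbed MPEC has the data
$$
f+c^Tx,\qquad g+r,\qquad F-G^Tq .
$$
Thus constraint $i$ is relaxed by $r_i$, and its slack earns a price $q_i$. If $g(x,y)=y$, the lower level becomes $0\le y+r\perp F(x,y)-q\ge0$.

With $\phi_\mu(z,\lambda)=\sqrt{(z-\lambda)^2+4\mu^2}-z-\lambda$, the smoothed problem of [7] for these data is
$$
(\mathrm P_\mu)\qquad
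\begin{aligned}
\min\ & f(x,y)+c^Tx\\
\text{s.t. }\ & x\in X,\quad L(x,y,\lambda+q)=0,\quad g(x,y)+r=z,\\
&\phi_\mu(z_i,\lambda_i)=0,\quad i=1,\dots,l .
\end{aligned}
$$
We always write $p=\lambda+q$. The zeros of $\phi_\mu$ are the nonnegative pairs with product $\mu^2$. They are parametrized by $s=z-\lambda$ through
$$
z_\mu(s)=\tfrac12\big(\sqrt{s^2+4\mu^2}+s\big),\qquad \lambda_\mu(s)=z_\mu(s)-s .
$$

At a feasible point, call $a\in[0,1]^l$ *admissible* if $a_i=z_i/(z_i+\lambda_i)$ whenever $z_i+\lambda_i>0$. Equivalently, $a_i$ is a subgradient of the convex function $z_\mu$ at $s_i$. The Clarke gradient of $\phi_\mu$ at $(z_i,\lambda_i)$ consists of the corresponding vectors $-2(1-a_i,a_i)$. Put $A=\operatorname{diag}(a)$, $B=I-A$, and
$$
\ell(x,y,p)=f-\theta^TL-\xi^T(Bg+Ap).
$$
A feasible point is *stationary* if, for some admissible $a$ and some $(\theta,\xi)\in\mathbb R^{m+l}$,
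$$
\nabla_y\ell=0,\qquad \nabla_p\ell=0,\qquad -c-\nabla_x\ell\in N_X(x), \tag{2}
$$
where $N_X$ is the normal cone. These are the KKT conditions of $(\mathrm P_\mu)$, with the multiplier of $g+r=z$ eliminated. For $\mu=0$ they are the C-stationarity conditions of [15], satisfied by the SCS points of [7].

Introduce the matrices
$$
T=\begin{pmatrix}Q&G^TB\\-G&A\end{pmatrix},\qquad
\bar T=\begin{pmatrix}Q^T&G^TB\\-G&A\end{pmatrix}.
$$
The first two equations in (2) read
$$
\bar T\begin{pmatrix}\theta\\ \xi\end{pmatrix}=\begin{pmatrix}\nabla_yf\\0\end{pmatrix}. \tag{3}
$$

**Definition 1.** Let $\kappa\ge\max(1,1/\alpha)$. A feasible point is *$\kappa$-regular* if

**R1** the first and second derivatives of $f$ and $g$ at $(x,y)$, and of $L$ at $(x,y,p)$, have norm at most $\kappa$;

**R2** $\|G^Te\|\ge\|e\|/\kappa$ for every $e$ supported on $\mathcal I=\{i:z_i\le\lambda_i\}$.

We denote by $\mathcal N_\mu(\kappa)$ the number of $\kappa$-regular stationary points of $(\mathrm P_\mu)$. We denote by $\mathcal N_\mu(\kappa,\beta)$ the number of those that satisfy (2) with $\|\xi\|_\infty\le\beta$.

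These counts are measurable, since their superlevel sets are projections of Borel sets. For $\mu=0$, $\mathcal I$ is the active set, and R2 quantifies the linear independence assumption of [7]. From now on "regular" means $\kappa$-regular. The first lemma is a quantitative form of [7, Proposition 3].

**Lemma 1.** *At a regular point and for every admissible $a$, the matrices $T$ and $\bar T$ have norm at most $2\kappa$, and have inverses of norm at most $34\kappa^7$.*

*Proof.* The diagonal and the off-diagonal block parts each have norm at most $\kappa$. Now let
$$
Qd+G^TBe=h,\qquad -Gd+Ae=h',\qquad \|h\|,\|h'\|\le1,
$$
and put $b=\kappa\|d\|+1$. Then $\|G^TBe\|\le b$ and $\|Ae\|\le b$. Outside $\mathcal I$ we have $a_i>1/2$, so the part of $Be$ outside $\mathcal I$ has norm at most $b$. By R2, its part in $\mathcal I$ has norm at most $\kappa(b+\kappa b)$. Hence $\|e\|\le4\kappa^2b$.

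Multiplying the two equations by $d^T$ and $(Be)^T$ and adding gives $d^TQd+e^TBAe=d^Th+e^TBh'$. Therefore
$$
\|d\|^2\le\kappa(\|d\|+\|e\|)\le5\kappa^4\|d\|+4\kappa^3 .
$$
It follows that $\|d\|\le6\kappa^4$ and $\|e\|\le28\kappa^7$. The same argument applies with $Q^T$ in place of $Q$. $\square$

In particular, a regular local minimizer is stationary. Indeed, if the objective had multiplier zero in Clarke's multiplier rule [4, Theorem 6.1.1], the invertibility of $\bar T$ would force all the multipliers to vanish.

**Lemma 2.** *A regular feasible point of $(\mathrm P_\mu)$ is the only feasible point with its $x$-component.*

*Proof.* If $\mu\ne0$, then $y$ is a zero of $L(x,\cdot,q)-\mu^2\nabla_y\sum_i\log(g_i+r_i)$. This map is strongly monotone on the convex set where $g+r>0$. So $y$ is unique, and it determines $z$ and $\lambda$. If $\mu=0$, then $y$ solves the perturbed variational inequality, which is strongly monotone. So $y$ and $z$ are unique, and R2 determines $\lambda$. $\square$

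In two basic cases regularity excludes no feasible point.

**Proposition 1.** *(a) Suppose that $g(x,y)=y$, that $\kappa\ge1/\alpha$, and that the first and second derivatives of $f$ and $F$ are bounded by $\kappa-1$ on $X\times\mathbb R^m$. Then all feasible points are $\kappa$-regular, for all $\mu,r,q$.*

*(b) Suppose, as in [7], that $X$ is compact and that, for each $x\in X$, the unperturbed variational inequality has a solution with linearly independent active gradients $\nabla_yg_i$. Then there are $\kappa$ and $\varepsilon_0>0$ such that all feasible points are $\kappa$-regular whenever $|\mu|,\|r\|_\infty,\|q\|_\infty\le\varepsilon_0$.*

*Proof.* In (a), $G=I$ and $L=F-p$, so the claim is immediate. For (b), feasibility is equivalent to $x\in X$ and
$$
L(x,y,q+\lambda_\mu(s))=0,\qquad z_\mu(s)-g(x,y)-r=0 .
$$
Fix $\bar x\in X$. At $(x,\mu,r,q)=(\bar x,0,0,0)$ this locally Lipschitz system has a solution, which is regular for some constant. The $(y,s)$-blocks of its generalized Jacobians are matrices $T$ with admissible $a$, and are invertible by Lemma 1. Clarke's implicit function theorem [4, Section 7.1] gives a continuous branch of solutions for nearby parameters. Along this branch $\mathcal I$ is contained in the original active set, so the branch is locally regular with twice the constant. By Lemma 2 there are no other feasible points for these parameters. Finitely many such neighborhoods cover $X$. $\square$

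The condition on $r$ and $q$ in (b) holds with probability at least $1-2le^{-\varepsilon_0/\sigma}$.

## 3. Relaxing the degenerate constraints

We first choose coordinates that treat $\mu=0$ and $\mu\ne0$ together. For each $t\in\mathbb R$ there is a unique pair $(s,a)$ with $a\in\partial z_\mu(s)$ and $s+a=t$. The functions $s(t)$ and $a(t)$ are nondecreasing and Lipschitz. They are smooth if $\mu\neq0$. If $\mu=0$, then $a(t)$ is the projection of $t$ on $[0,1]$, and this whole interval represents the degenerate pair $z=\lambda=0$. With primes denoting derivatives in $t$,
$$
z'=as',\qquad \lambda'=-(1-a)s',\qquad \int_{\mathbb R}a'\,\mathrm dt=1,\qquad 4|\mu|\,a'\le s'. \tag{4}
$$
The last inequality holds because $z_\mu$ has second derivative $2\mu^2(s^2+4\mu^2)^{-3/2}$ when $\mu\ne0$.

A *triple* $(x,p,t)\in X\times\mathbb R^l_+\times\mathbb R^l$ determines $y=Y(x,p)$ and, componentwise, $s,a,z,\lambda$. It also determines the only perturbation for which this point satisfies the constraints:
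$$
r=z-g(x,y),\qquad q=p-\lambda . \tag{5}
$$
Conditions R1 and R2 and Lemma 1 apply to triples, whatever the signs of $r$ and $q$.

Keeping $q$ fixed, we have $\mathrm dz=A\,\mathrm ds$ and $\mathrm dp=-B\,\mathrm ds$. Differentiating the constraints gives
$$
T\begin{pmatrix}\mathrm dy\\ \mathrm ds\end{pmatrix}
=\begin{pmatrix}-D_xL\\ D_xg\end{pmatrix}\mathrm dx+\begin{pmatrix}0\\ \mathrm dr\end{pmatrix}. \tag{6}
$$
Taking the Schur complement of $Q$, we find that for fixed $x$ and $q$
$$
|\det D_tr|=\delta\prod_is_i',\qquad\text{where }\ \delta=|\det T|/\det Q . \tag{7}
$$

At a regular triple, define $(\theta,\xi)$ by (3), and put
$$
\begin{pmatrix}U\\J\end{pmatrix}=T^{-1}\begin{pmatrix}-D_xL\\D_xg\end{pmatrix},\qquad
Z=\begin{pmatrix}I\\U\\-BJ\end{pmatrix},\qquad
H=Z^T\nabla^2\ell\,Z,\qquad v=\nabla_x\ell .
$$
The derivatives of $\ell$ are taken in $(x,y,p)$, with $\theta,\xi,a$ fixed. By R1 and Lemma 1, there is a polynomial $C_0=C_0(\kappa)$ with absolute coefficients such that
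$$
\|\xi\|,\ \|v\|,\ \|H\|,\ \|J\|^2\ \le\ C_0 . \tag{8}
$$

Fix a symmetric positive definite $n\times n$ matrix $\Lambda$. For $K\subseteq\{1,\dots,l\}$, let $J_K$ consist of the rows $J_i$ of $J$ with $i\in K$. Put
$$
\Delta_K=\det(J_K\Lambda^{-1}J_K^T)\ge0,\qquad \Delta_\emptyset=1 .
$$
Sylvester's determinant identity and expansion in principal minors give, for $e\in\mathbb R^l$,
$$
\det\big(\Lambda+J^T\operatorname{diag}(e)J\big)=\det\Lambda\ \sum_K\Delta_K\prod_{i\in K}e_i . \tag{9}
$$

Increasing $t_K$ with $(x,p)$ fixed relaxes the constraints in $K$ and leaves $y$ in place. The next lemma controls the effect on $\Delta_K$.

**Lemma 3.** *Let $(x,p,t)$ be regular. Let $\tilde t_i\ge t_i$ for $i\in K$ and $\tilde t_i=t_i$ otherwise. Then $(x,p,\tilde t)$ is regular and, with $\chi=68\kappa^8$,*
$$
\delta\,\Delta_K\le\chi^{|K|}\,\tilde\delta\,\tilde\Delta_K .
$$

*Proof.* Condition R1 does not involve $t$, and $\mathcal I=\{i:s_i\le0\}$ can only shrink. This proves regularity.

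The matrices $T$ and $\tilde T$ differ only in the columns belonging to $s_i$, $i\in K$. Hence the other columns of $\Theta=T^{-1}\tilde T$ are those of the identity. It follows that $\det\Theta=\det\Theta_{KK}$, and that the rows of $\Theta$ belonging to $K$ vanish outside the block $\Theta_{KK}$.

The right-hand side in the definition of $(U,J)$ does not depend on $t$. So $\binom UJ=\Theta\binom{\tilde U}{\tilde J}$, and therefore $J_K=\Theta_{KK}\tilde J_K$. We obtain
$$
\Delta_K=(\det\Theta_{KK})^2\,\tilde\Delta_K,\qquad \delta=\tilde\delta/|\det\Theta_{KK}| .
$$
Finally, $|\det\Theta_{KK}|\le\|\Theta\|^{|K|}\le\chi^{|K|}$ by Lemma 1. $\square$

Define $W=\omega(r)\,\omega(q)\,\delta$ at regular triples, with $r,q$ given by (5). Every integrand containing $W$ is taken to be zero at the other triples. Put
$$
\eta=\frac{2\chi}{\sigma+|\mu|}.
$$

**Lemma 4.** *For every $x\in X$ and every $K$,*
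$$
\iint W\prod_is_i'\ \mathrm dt\,\mathrm dp\le1, \tag{10}
$$
$$
\iint W\Delta_K\prod_{i\in K}a_i'\prod_{i\notin K}s_i'\ \mathrm dt\,\mathrm dp
\ \le\ \eta^{|K|}\iint W\Delta_K\prod_is_i'\ \mathrm dt\,\mathrm dp . \tag{11}
$$

*Proof.* For (10), substitute $p=q+\lambda(t)$ and fix $q\ge0$. Consider the set of $t$ for which the triple is regular, $r\ge0$, and all $s_i'$ exist and are positive. On this set $s$ determines $t$, so $t\mapsto r$ is injective by Lemma 2. By (7), the integral in $t$ is at most $\omega(q)\int\omega(r)\,\mathrm dr=\omega(q)$. Integrating in $q$ gives (10).

For (11), fix $p$ and the $t_i$ with $i\notin K$. Let $\tilde t$ be as in Lemma 3, and suppose $W(t)>0$. By (4) and (5), passing from $t$ to $\tilde t$ decreases no $r_i$ and no $q_i$, and it increases $r_i+q_i$ by exactly $\tilde s_i-s_i$. Lemma 3 therefore gives
$$
(W\Delta_K)(\tilde t)\ \ge\ \chi^{-|K|}\exp\Big(-\sum_{i\in K}\frac{\tilde s_i-s_i}\sigma\Big)\,(W\Delta_K)(t).
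$$
Multiply by $\prod_{i\in K}s'(\tilde t_i)$ and integrate over $\tilde t_K\ge t_K$. The exponential integrates to $\sigma^{|K|}$. Enlarging the domain on the other side, we get
$$
(W\Delta_K)(t)\le\Big(\frac\chi\sigma\Big)^{|K|}\int_{\mathbb R^K}(W\Delta_K)(\tilde t)\prod_{i\in K}s'(\tilde t_i)\,\mathrm d\tilde t_K . \tag{12}
$$
This is trivially true also when $W(t)=0$. The right side does not depend on $t_K$, and $\prod_{i\in K}a_i'\,\mathrm dt_K$ is a probability measure by (4). Hence (11) holds with $\chi/\sigma$ in place of $\eta$. If $\mu\ne0$, it also holds with $1/(4|\mu|)$, by (4). The smaller of the available constants is at most $\eta$. $\square$

## 4. A counting inequality

We use the area formula [6, Section 3.3] in the following form. Let $\Psi$ be a locally Lipschitz map from an open subset of $\mathbb R^j$ to $\mathbb R^j$, let $O$ be a Borel subset of its domain, and let $h\ge0$ be a Borel function. Then
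$$
\int h(e)\,\#\big(O\cap\Psi^{-1}(e)\big)\,\mathrm de=\int_O (h\circ\Psi)\,|\det D\Psi| . \tag{13}
$$

Fix $\Gamma>0$ with $\Lambda\succeq\Gamma I$, and let $\Pi$ be the projection on $X$. For $q\ge0$, associate with $(u,t)\in\mathbb R^{n+l}$ the triple $(\Pi(u),\,q+\lambda(t),\,t)$, and define
$$
\Psi_q(u,t)=\big(-v-\Gamma(u-x),\ z-g(x,y)\big).
$$
This map is defined and locally Lipschitz on the open set where $\bar T$ is invertible. Recall that $e\in N_X(x)$ if and only if $\Pi(x+e/\Gamma)=x$. By (2), every regular stationary point for the perturbation $(c,r,q)$ thus comes from a solution of $\Psi_q(u,t)=(c,r)$. Different stationary points come from different solutions.

**Lemma 5.** *For almost every $(u,t)$ whose triple is regular and satisfies $-\Lambda\preceq H\preceq\Lambda$ and $\|\xi\|_\infty\le\beta$,*
$$
|\det D\Psi_q|\le\delta\,\det\Lambda\ \sum_K\beta^{|K|}\Delta_K\prod_{i\in K}a_i'\prod_{i\notin K}s_i' . \tag{14}
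$$

*Proof.* The map $\Pi$ is nonexpansive and is the gradient of a convex function. So almost everywhere $P=D\Pi(u)$ exists, is symmetric, and satisfies $0\preceq P\preceq I$. The matrix $D\Psi_q$ is obtained by the chain rule from
$$
\mathrm dx=P\,\mathrm du,\qquad \mathrm ds_i=s_i'\,\mathrm dt_i,\qquad \mathrm da_i=a_i'\,\mathrm dt_i .
$$
With everything else fixed, both sides of (14) are continuous in the numbers $s_i'\ge0$. We may therefore treat these numbers as positive. Put $e_i=a_i'/s_i'$.

By (7), the block $D_tr$ is then invertible. Its Schur complement is the map $\mathrm du\mapsto\mathrm dc$ on the subspace $\mathrm dr=0$. On that subspace, (6) gives
$$
(\mathrm dx,\mathrm dy,\mathrm dp)=Z\,\mathrm dx,\qquad \mathrm da_i=e_iJ_i\,\mathrm dx .
$$
Differentiating the identity $\nabla\ell=(v,0,0)$ yields
$$
\begin{aligned}
(\mathrm dv,0,0)={}&\nabla^2\ell\,Z\,\mathrm dx-DL^T\mathrm d\theta
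-\sum_i\big((1-a_i)\nabla g_i+a_i\nabla p_i\big)\,\mathrm d\xi_i\\
&+\sum_i\xi_i(\nabla g_i-\nabla p_i)\,\mathrm da_i ,
\end{aligned}
$$
with all gradients taken in $(x,y,p)$. By the definition of $Z$,
$$
DL\,Z=0,\qquad \nabla g_i^TZ=a_iJ_i,\qquad \nabla p_i^TZ=-(1-a_i)J_i .
$$
Multiplication by $Z^T$ therefore removes $\mathrm d\theta$ and $\mathrm d\xi$, and leaves
$$
\mathrm dv=H_1\,\mathrm dx,\qquad H_1=H+\sum_i\xi_ie_iJ_i^TJ_i .
$$
Consequently
$$
|\det D\Psi_q|=\delta\prod_is_i'\ \big|\det\big(\Gamma I+(H_1-\Gamma I)P\big)\big| .
$$
By Sylvester's identity, the last determinant equals that of the symmetric matrix $S=\Gamma(I-P)+P^{1/2}H_1P^{1/2}$. Put
$$
\Omega=\Lambda-\Gamma I+\beta J^T\operatorname{diag}(e)J\succeq0 .
$$
Then $\pm H_1\preceq\Gamma I+\Omega$, and so $\pm S\preceq\Gamma I+P^{1/2}\Omega P^{1/2}$. It follows that
$$
|\det S|\le\det(\Gamma I+P^{1/2}\Omega P^{1/2})=\det(\Gamma I+\Omega^{1/2}P\,\Omega^{1/2})\le\det(\Gamma I+\Omega).
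$$
Now (9) gives (14). $\square$

For a nonempty compact set $V\subset\mathbb R^n$, put
$$
\bar\gamma(u)=\max_{e\in V}\gamma(u+e),\qquad \mathcal W(V)=\int\bar\gamma(u)\,\mathrm du .
$$

**Proposition 2.** *Let $\Lambda\succeq\Gamma I\succ0$ and $\Sigma\succeq0$. Suppose that every regular triple satisfies*
$$
-\Lambda\preceq H\preceq\Lambda,\qquad J^TJ\preceq\Sigma,\qquad v-\Gamma x\in V .
$$
*Then, for every $\mu$ and every $\beta>0$,*
$$
\mathbb E\,\mathcal N_\mu(\kappa,\beta)\le\mathcal W(V)\,\det\Big(\frac{\Lambda+\beta\eta\Sigma}\Gamma\Big).
$$

*Proof.* Fix $q$ and apply (13) to $\Psi_q$ with $h(c,r)=\gamma(c)\omega(r)$. Take for $O$ the set where the triple is regular and $\|\xi\|_\infty\le\beta$. On $O$ we have $-c=\Gamma u+(v-\Gamma x)$, so $\gamma(c)\le\bar\gamma(\Gamma u)$. Insert (14), drop the restriction on $\xi$, integrate against $\omega(q)$, and substitute $p=q+\lambda(t)$. This gives
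$$
\mathbb E\,\mathcal N_\mu(\kappa,\beta)\le\int\bar\gamma(\Gamma u)\Big[\det\Lambda\sum_K\beta^{|K|}\iint W\Delta_K\prod_{i\in K}a_i'\prod_{i\notin K}s_i'\ \mathrm dt\,\mathrm dp\Big]\mathrm du ,
$$
where the bracket is evaluated at $x=\Pi(u)$. By (11) and (9), the bracket is at most
$$
\iint W\,\det(\Lambda+\beta\eta J^TJ)\prod_is_i'\ \mathrm dt\,\mathrm dp .
$$
By (10), this is at most $\det(\Lambda+\beta\eta\Sigma)$. Finally, $\int\bar\gamma(\Gamma u)\,\mathrm du=\Gamma^{-n}\mathcal W(V)$. $\square$

*Remark 1.* For $\mu=0$ the prices $q$ are unnecessary. Fix $q=0$, put $p=\lambda(t)$ and $W=\omega(r)\delta$, and omit the integration in $p$. Inequality (12) is needed only where $\prod_{i\in K}a_i'\ne0$. There $\lambda_K=0$, so increasing $t_K$ leaves $p$ unchanged, and Lemma 3 still applies. Hence for $\mu=0$, Proposition 2 and the results of Section 5 also hold when the lower level is perturbed only by relaxing its constraints.

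## 5. Bounds on the number of stationary points

Below, $C(\kappa)$ denotes a polynomial in $\kappa$ with absolute coefficients.

**Theorem 1.** *Suppose that A1–A3 hold and that $X$ lies in a ball of radius $R$. Then, for all $m$ and $l$ and every $\mu\in\mathbb R$,*
$$
\mathbb E\,\mathcal N_\mu(\kappa)\le\left[\,2+C(\kappa)\,\frac{1+R}\tau\Big(1+\frac1{\sigma+|\mu|}\Big)\right]^n .
$$
*The same bound holds for $\mathbb E\,\mathcal N_\mu(\kappa,\beta)$ with $\beta/(\sigma+|\mu|)$ in place of $1/(\sigma+|\mu|)$.*

*Proof.* Take $\Gamma=C_0(1+\beta\eta)$, $\Lambda=\Gamma I$ and $\Sigma=C_0I$. By (8), Proposition 2 applies with $V$ a cube of half-side $b=\Gamma(1+R)$. The determinant in that proposition is at most $2^n$. The integral defining $\mathcal W(V)$ factors over the coordinates, and
$$
\mathcal W(V)=\Big(1+\frac{2b}{\sqrt{2\pi}\,\tau}\Big)^n\le(1+b/\tau)^n .
$$
This proves the second assertion. The first follows because $\mathcal N_\mu(\kappa)=\mathcal N_\mu(\kappa,C_0)$, by (8). $\square$

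In case (a) of Proposition 1, the theorem counts all stationary points, and hence all local minimizers. In case (b) it does so when $\mu$, $r$ and $q$ are as small as required there.

*Remark 2.* The number $\sigma$ is the size of the perturbation of each constraint. To keep the Euclidean size of $(r,q)$ of order $\sigma_0\le1$, take $\sigma=\sigma_0/\sqrt l$. For fixed $n,\kappa,R,\tau$, the bound is then $O\big((\sqrt l/\sigma_0)^n\big)$. For the stationary points with $\|\xi\|_\infty=O(l^{-1/2})$ it is $O(\sigma_0^{-n})$, which is again independent of $l$.

In design and control problems $n$ may be large too, and $x$ often carries a quadratic cost. Suppose that, for some $\nu>0$ and some matrix $M$ with $n$ columns,
$$
f=\tfrac\nu2\|x\|^2+\hat f(Mx,y),\qquad F=\hat F(Mx,y),\qquad g=\hat g(Mx,y). \tag{15}
$$
For such problems we impose R1 on $\hat f$, $\hat g$ and the corresponding map $\hat L$, at $(Mx,y,p)$. Lemmas 1–5 and Proposition 2 are unaffected. Their proofs use only that R1 is a closed condition on $(x,y,p)$ which implies $\|Q\|,\|G\|\le\kappa$.

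**Theorem 2.** *Suppose that A1 holds and that the data have the form (15), with $\hat f,\hat F,\hat g$ satisfying A2 and A3. Let $\|M\|_F$ be the Frobenius norm of $M$. Then, for all $n,m,l$ and every $\mu\in\mathbb R$,*
$$
\mathbb E\,\mathcal N_\mu(\kappa)\le e^{\varepsilon},\qquad
\varepsilon=C(\kappa)\left[\frac{\|M\|_F}\tau+\frac{\|M\|_F^2}\nu\Big(1+\frac1{\sigma+|\mu|}\Big)\right].
$$

*Proof.* The chain rule gives
$$
J=\hat JM,\qquad H=\nu I+M^T\hat HM,\qquad v=\nu x+M^T\hat v,
$$
where $\hat J,\hat H,\hat v$ and $\xi$ satisfy (8). So Proposition 2 applies with $\beta=C_0$, $\Gamma=\nu$, and
$$
\Sigma=C_0M^TM,\qquad \Lambda=\nu I+\Sigma,\qquad V=\{M^Te:\|e\|\le C_0\}.
$$
Since $\det(I+S)\le\exp(\operatorname{tr}S)$ for $S\succeq0$, the determinant is at most $\exp\big(C_0(1+C_0\eta)\|M\|_F^2/\nu\big)$.

To estimate $\mathcal W(V)$ we use Vitale's inequality [19]: a bounded centered Gaussian process $(X_e)$ satisfies
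$$
\mathbb E\exp\sup_e\big(X_e-\tfrac12\mathbb EX_e^2\big)\le\exp\big(\mathbb E\sup_eX_e\big).
$$
Take $X_e=\zeta^Te/\tau$ for $e\in V$, with $\zeta$ standard Gaussian in $\mathbb R^n$. The left side is then $\mathcal W(V)$. The exponent on the right is $C_0\,\mathbb E\|M\zeta\|/\tau\le C_0\|M\|_F/\tau$. $\square$

**Corollary 1.** *In Theorem 2, suppose that $\hat g=y$, that $\kappa\ge1/\alpha$, and that the first and second derivatives of $\hat f$ and $\hat F$ are everywhere bounded by $\kappa-1$. Then for each $\mu$, with probability at least $2-e^\varepsilon$, Problem $(\mathrm P_\mu)$ has exactly one stationary point, and this point is its global solution.*

*Proof.* All feasible points are regular, as in Proposition 1(a). The lower level is the inclusion $0\in F(x,y)-q+\partial b(y)$. Here $b$ is the indicator function of $\{y\ge-r\}$ if $\mu=0$, and $b=-\mu^2\sum_i\log(y_i+r_i)$ otherwise. By strong monotonicity it has a unique solution, which is Lipschitz in $x$. The objective is thus continuous and coercive as a function of $x$. So a global solution exists, and it is stationary. Hence $\mathcal N_\mu(\kappa)\ge1$, and
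$$
\mathbb P\big(\mathcal N_\mu(\kappa)\ge2\big)\le\mathbb E\,\mathcal N_\mu(\kappa)-1\le e^\varepsilon-1 . \qquad\square
$$

On this event, Algorithms S and G of [7] return the same point for the given $\mu$. A small $\varepsilon$ requires large $\tau$ and $\nu$. The term $c^Tx$ moves the center of the quadratic cost by $-c/\nu$, and the entries of this shift can still be small.

## 6. Examples

The first example shows that Theorem 1 cannot be obtained by counting pieces.

*Example 1.* Let $X=[0,1]$, $\mu=0$, $g=y$, and $F_i=y_i+\sigma+x/\sqrt m$. Then $\alpha=1$, and the derivatives of $F$ are bounded independently of $m$. The perturbed equilibrium is
$$
y_i=\max\big(-r_i,\ q_i-\sigma-x/\sqrt m\big),
$$
with a kink at $x=\sqrt m\,(q_i+r_i-\sigma)$. The density of $q_i+r_i$ at $\sigma$ is $1/(e\sigma)$. So the expected number of kinks in $X$ is asymptotic to $\sqrt m/(e\sigma)$ as $m\to\infty$.

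For the lower bound we realize the iterated tent map, familiar from neural networks [18], by a strongly monotone complementarity problem. We now allow $\sigma=0$, meaning $r=q=0$. Put $p_\tau=\mathbb P(|c_1|<1/2)$.

**Theorem 3.** *Let $\rho\in(1/2,1)$ and $n,k\ge1$. There is a problem (1) with $X=[0,1]^n$, $m=l=nk$, $g=y$, and affine $f$ and $F$, which has the following properties. All feasible points of $(\mathrm P_\mu)$ are $\kappa$-regular with $\kappa=4\sqrt n/(1-\rho)$. If*
$$
\sigma+|\mu|\le\frac{1-\rho}{32}\Big(\frac\rho2\Big)^k, \tag{16}
$$
*then the expected number of local minimizers of $(\mathrm P_\mu)$ is at least $\big(p_\tau(2\rho)^k/4\big)^n$.*

*Proof.* Let first $n=1$, and put $h_i=(\rho/2)^i$. Define $F$ recursively by
$$
y_i-F_i=\rho\psi_{i-1}-h_i,\qquad \psi_0=x,\qquad \psi_i=y_i+F_i\quad(i=1,\dots,k),
$$
and let $f=\psi_k$.

We check regularity. If $d'=D_yF\,d$, then $\|d-d'\|\le\rho\|d+d'\|$. Hence
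$$
4d^Td'\ge(1-\rho^2)\|d+d'\|^2,\qquad 2\|d\|\le(1+\rho)\|d+d'\| .
$$
So A3 holds with $\alpha=(1-\rho)/(1+\rho)$. The same inequality gives $\|D_yF\|\le(1+\rho)/(1-\rho)$, and the recursion gives $\|D_xF\|\le\rho/(1-\rho)$. Thus R1 and R2 hold everywhere with $\kappa=4/(1-\rho)$.

At a feasible point, $z_i=y_i+r_i$ and $\lambda_i=F_i-q_i$. The equation $\phi_\mu(z_i,\lambda_i)=0$ becomes
$$
\psi_i=q_i-r_i+\sqrt{(\rho\psi_{i-1}-h_i+r_i+q_i)^2+4\mu^2}.
$$
This determines the feasible point as a continuous function of $x$. When $r=q=0$ and $\mu=0$, the function $\psi_k/h_k$ is the $k$-th iterate of $x\mapsto|2x-1|$. It equals $1$ at the even multiples of $2^{-k}$ and $0$ at the odd ones. In general, $\psi_k$ differs from its unperturbed value, uniformly in $x$, by at most
$$
\varepsilon_k=2\sum_{i=1}^k\rho^{k-i}(r_i+q_i+|\mu|).
$$
By (16), $\mathbb E\,\varepsilon_k\le h_k/8$. So $\varepsilon_k\le h_k/4$ with probability at least $1/2$. Independently, $|c|<\rho^k/2$ with probability at least $\rho^kp_\tau$.

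When both events occur, $2\varepsilon_k+2^{-k}|c|<h_k$. The objective is then smaller at each odd multiple of $2^{-k}$ than at the two adjacent even multiples. This gives at least $2^{k-1}$ local minimizers, and proves the case $n=1$.

For general $n$, take $n$ copies and add the objectives. The norm of $\nabla f$ is multiplied by $\sqrt n$, and the other bounds are unchanged. The copies are perturbed independently, so the expected counts multiply. $\square$

With $\sigma=\mu=0$, $n=1$ and $\rho=3/4$, the expected count is at least a constant times $(3/2)^m$, while $\kappa=16$. So perturbing the objective alone does not suffice in Theorem 1.

**Corollary 2.** *Let $n'<n$ and $\tau>0$. There are $\kappa$ and $b>0$ such that, whenever $\sigma+|\mu|$ is positive and small enough, some problem satisfying A1–A3 with $X=[0,1]^n$ has*
$$
\mathbb E\,\mathcal N_\mu(\kappa)\ge b\,(\sigma+|\mu|)^{-n'}.
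$$

*Proof.* Take the largest $k$ satisfying (16). Then $(2\rho)^k$ is at least a constant times $(\sigma+|\mu|)^{-\vartheta}$, where $\vartheta=\log(2\rho)/\log(2/\rho)$. Since $\vartheta\to1$ as $\rho\to1$, we can choose $\rho$ with $n\vartheta\ge n'$. $\square$

## 7. Conclusions

After a random perturbation of fixed size per constraint, the expected number of $\kappa$-regular stationary points of a strongly monotone MPEC with a compact convex upper-level set is bounded independently of the size of the equilibrium problem. The same bound holds for each of its smoothed problems. The exponentially many local minimizers of Theorem 3 are therefore unstable, whereas a large number of pieces can persist.

The results concern the perturbed problem and each fixed $\mu$. They do not bound running times, and in a particular family of applications $\kappa$ may itself grow with the dimension. We do not know the best exponent in Theorem 1 for a fixed $\kappa$, nor whether a similar bound holds for the expectation of $\sup_\mu\mathcal N_\mu(\kappa)$.

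## References

1. Abernethy, J., Lee, C., Tewari, A. (2015): Fighting bandits with a new kind of smoothness. Adv. Neural Inf. Process. Syst. **28**
2. Azaïs, J.-M., Wschebor, M. (2009): Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken
3. Bouza, G., Still, G. (2007): Mathematical programs with complementarity constraints: convergence properties of a smoothing method. Math. Oper. Res. **32**, 467–483
4. Clarke, F.H. (1983): Optimization and Nonsmooth Analysis. Wiley, New York
5. Cui, Y., Pang, J.-S. (2018): On the finite number of directional stationary values of piecewise programs. arXiv:1803.00190
6. Evans, L.C., Gariepy, R.F. (1992): Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton
7. Facchinei, F., Jiang, H., Qi, L. (1999): A smoothing method for mathematical programs with equilibrium constraints. Math. Program. **85**, 107–134
8. Fukushima, M., Pang, J.-S. (1999): Convergence of a smoothing continuation method for mathematical programs with complementarity constraints. In: Théra, M., Tichatschke, R., eds., Ill-posed Variational Problems and Regularization Techniques. Springer, pp. 99–110
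9. Hanin, B., Rolnick, D. (2019): Deep ReLU networks have surprisingly few activation patterns. arXiv:1906.00904
10. Jongen, H.Th., Rückmann, J.-J., Shikhman, V. (2009): MPCC: critical point theory. SIAM J. Optim. **20**, 473–484
11. Kalai, A., Vempala, S. (2005): Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**, 291–307
12. Li, Y., Singer, Y. (2018): The well tempered lasso. arXiv:1806.03190
13. Mairal, J., Yu, B. (2012): Complexity analysis of the lasso regularization path. In: Proceedings of the 29th International Conference on Machine Learning
14. Ralph, D., Wright, S.J. (2004): Some properties of regularization and penalization schemes for MPECs. Optim. Methods Softw. **19**, 527–556
15. Scheel, H., Scholtes, S. (2000): Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22
16. Scholtes, S., Stöhr, M. (2001): How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res. **26**, 851–863
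17. Spielman, D.A., Teng, S.-H. (2004): Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463
18. Telgarsky, M. (2015): Representation benefits of deep feedforward networks. arXiv:1509.08101
19. Vitale, R.A. (1996): The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172–2178
20. Wang, P., Díaz, M., Jiang, L. (2026): Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384
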